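\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[sc]{mathpazo}
\usepackage{amsthm,amsmath,amssymb,dsfont,enumerate}
\usepackage[margin=2.5cm]{geometry}
\usepackage{natbib}

\newcommand{\R}{\mathds{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathbb{V}\mathrm{ar}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\dd}{\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\large\textbf{A SHORT PROOF OF STATIONARITY\\[1mm] FOR THE FICOGARCH$(1,d,1)$ PROCESS}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent\textit{Abstract:}
We give a short proof of the stationarity theorem of Haug, Kl\"uppelberg and Straub for the fractionally integrated COGARCH$(1,1)$ model. The assumptions are theirs: the driving L\'evy process has a finite fourth moment, and mean reversion exceeds the average feedback from the squared jumps. The squared volatility started from the infinite past is then strictly stationary, and the price has stationary increments. The only estimate needed is that a kernel with values in $[0,c]$ and integral $ct$ has a square with integral at most $c^2t$. Neither the law of the iterated logarithm nor an ergodic theorem is used. Separately, we show that under the same assumptions no other initial value gives a stationary volatility. This settles how the independence condition in the original statement must be read.
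\end{quotation}

\section{Introduction}

Squared financial returns often remain correlated over long periods. In discrete time this motivated the FIGARCH model of \citet{BBM}. In continuous time, the COGARCH process of \citet{KLM} keeps the feedback from returns to volatility, but its autocovariances decay exponentially. To obtain a slower decay, \citet{HKS} passed the squared jumps of the driving L\'evy process through a fractional kernel, in the spirit of \citet{Marquardt}. Their main result, Theorem~2.7, provides a stationary version of the resulting FICOGARCH$(1,d,1)$ volatility. Our aim is to prove this theorem by elementary means. We use none of the auxiliary results of their paper.

\subsection{Review of the FICOGARCH$(1,d,1)$ model}

Let $L=(L_t)_{t\in\R}$ be a two-sided L\'evy process with $L_0=0$, L\'evy measure $\nu_L$ and $\E(L_1^4)<\infty$. Write $S=[L,L]^{(d)}$ for the discrete part of its quadratic variation, so that
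\[
\int_\R\varphi(u)\,\dd S_u=\sum_{u\in\R}\varphi(u)(\Delta L_u)^2 .
\]
The moment assumption makes $m:=\E(S_1)=\int x^2\nu_L(\dd x)$ and $v:=\var(S_1)=\int x^4\nu_L(\dd x)$ finite. For $a>0$ and $d<0$ the modified Mandelbrot-van-Ness kernel and the fractional subordinator are
\begin{equation}\label{eq:S}
f_{a,d}(t,u)=\big(a+(-u)_+\big)^d-\big(a+(t-u)_+\big)^d,\qquad
S^{a,d}_t=\int_\R f_{a,d}(t,u)\,\dd S_u,\qquad t\in\R .
\end{equation}
\citet{HKS} take $d\in(-0.5,0)$; the lower bound plays no role below. Given $\alpha_0,\alpha_1,\beta_1>0$, put $X_t=\beta_1t-\alpha_1S^{a,d}_t$ for $t\in\R$. The squared volatility and the price are
\begin{equation}\label{eq:model}
\sigma_t^2=e^{-X_t}\Big(\sigma_0^2+\alpha_0\beta_1\int_0^te^{X_s}\,\dd s\Big),\qquad
G_t=G_0+\int_{(0,t]}\sigma_s\,\dd L_s,\qquad t\ge0 .
\end{equation}
The first formula is the pathwise solution of $\dd\sigma_t^2=-\beta_1(\sigma_t^2-\alpha_0)\,\dd t+\alpha_1\sigma_t^2\,\dd S^{a,d}_t$.

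\subsection{Earlier work}

As for generalised Ornstein-Uhlenbeck processes (cf.\ \citet{LM}), the candidate for a stationary start is $\alpha_0\beta_1\int_{-\infty}^0e^{X_s}\dd s$. The difficulty is to show that this integral is finite, since the increments of $X$ are dependent.

\citet{HKS} proceed in three stages. They rewrite $S^{a,d}$ as an improper Riemann integral (Proposition~2.3). They derive a strong law from the law of the iterated logarithm and a series of integral estimates, following \citet{FK} (Proposition~2.4). Finally they evaluate $\int f_{a,d}(t,u)\,\dd u$ asymptotically and appeal to a convergence criterion of \citet{EM} (Proposition~2.5). We know of no other proof in the literature. The general theory of linear equations with stationary coefficients, as in \citet{Brandt} and \citet{Arnold}, offers a second route, which requires ergodicity of the noise and Birkhoff's theorem.

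We observe that $f_{a,d}$ is the time integral of a non-negative function of total mass $a^d$. This one identity yields the continuity and monotonicity of $S^{a,d}$, its exact mean, and a linear bound on its variance. The strong law then follows by passing to the times $\pm n^2$. That device is classical: it goes back to Rajchman (see \citet[Theorem~5.1.2]{Chung}), and the use of monotonicity between the chosen times is familiar from \citet{Etemadi}. A moving average formula for the derivative of a fractional L\'evy process of finite variation, with the unmodified kernel, appears in \citet[Theorem~2.4]{BLS}.

\medskip

Section~\ref{s2} states the strong law and the stationarity theorem. Section~\ref{s3} concerns the choice of the initial value and is not needed for their proofs. Section~\ref{s4} concludes, and the Appendix contains the proofs.

\section{The stationary FICOGARCH process}\label{s2}

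We rely on two textbook facts.

\begin{enumerate}[(A)]
\item \emph{Campbell's formulas} (\citet[Section~3.2]{Kingman}), applied to the jumps of $L$, which form a Poisson process with intensity $\dd u\,\nu_L(\dd x)$. For $\varphi\in L^1(\R)\cap L^2(\R)$ the sum $\int\varphi\,\dd S$ converges absolutely a.s., and
\[
\E\int_\R\varphi\,\dd S=m\int_\R\varphi(u)\,\dd u,\qquad
\var\int_\R\varphi\,\dd S=v\int_\R\varphi^2(u)\,\dd u .
\]
\item \emph{Riemann sums} (\citet[Theorem~II.21]{Protter}). The stochastic integral of a continuous adapted process with respect to a semimartingale is the limit in probability of its left-point Riemann sums, as the mesh tends to zero.
\end{enumerate}

By (A), the pathwise integral used here agrees a.s.\ with the $L^2$-limit of integrals of step functions used in \citet{HKS}.

\subsection{Sample paths of the fractional subordinator}

Define
\begin{equation}\label{eq:Y}
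k(x)=|d|\,(a+x)^{d-1}\mathds{1}_{\{x\ge0\}},\qquad Y_s=\int_\R k(s-u)\,\dd S_u\in[0,\infty],
\end{equation}
and note that $\int_\R k(x)\,\dd x=a^d$. Throughout, $\int_0^t=-\int_t^0$ for $t<0$.

\begin{proposition}\label{prop:slln}
Let $\E(L_1^4)<\infty$, $a>0$ and $d<0$. Then the following hold almost surely.
\begin{enumerate}[(i)]
\item $Y$ is locally integrable and $S^{a,d}_t=\int_0^tY_s\,\dd s$ for all $t\in\R$. In particular, $S^{a,d}$ is continuous and non-decreasing.
\item $S^{a,d}_t/t\to a^dm$ as $t\to\pm\infty$.
\end{enumerate}
\end{proposition}

\subsection{Stationarity of the volatility and the returns}

The volatility started from the infinite past is
\begin{equation}\label{eq:V}
V_t:=\alpha_0\beta_1\int_{-\infty}^te^{X_s-X_t}\,\dd s,\qquad t\in\R .
\end{equation}

\begin{theorem}\label{thm}
Let $L$ be a two-sided L\'evy process with $\E(L_1^4)<\infty$. Let $a>0$, $d<0$ and $\alpha_0,\alpha_1,\beta_1>0$ satisfy
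\[
\beta_1/\alpha_1>a^d\,\E\big([L,L]^{(d)}_1\big).
\]
Then $V_0=\alpha_0\beta_1\int_{-\infty}^0e^{X_s}\dd s$ is a.s.\ finite and independent of $(L_t)_{t\ge0}$. With $\sigma_0^2=V_0$ in \eqref{eq:model}, the process $(\sigma_t^2)_{t\ge0}$ is strictly stationary and $(G_t)_{t\ge0}$ has stationary increments.
\end{theorem}

\section{The choice of the initial value}\label{s3}

In the paragraph leading to their Theorem~2.7, \citet{HKS} set $\sigma_0^2=V_0$, as we do. The statement itself asks for $\sigma_0^2\eqd V_0$ ``independent of $L$''. The choice $\sigma_0^2=V_0$ meets this requirement when $L$ denotes the process $(L_t)_{t\ge0}$ that drives the price. One might hope to allow other variables with the same law, as in the COGARCH model. This is impossible, because $(X_t)_{t\ge0}$ remembers the past of $L$.

\begin{proposition}\label{prop:init}
Under the assumptions of Theorem~\ref{thm}, let $\sigma_0^2$ be any positive random variable on the same probability space as $L$.
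\begin{enumerate}[(i)]
\item If $(\sigma_t^2)_{t\ge0}$ in \eqref{eq:model} is strictly stationary, then $\sigma_0^2=V_0$ a.s.
\item If $\nu_L\ne0$ and $\sigma_0^2$ is independent of the two-sided process $(L_t)_{t\in\R}$, then $(\sigma_t^2)_{t\ge0}$ is not strictly stationary.
\end{enumerate}
\end{proposition}

Thus the original statement is false if it is read as allowing a copy of $V_0$ independent of the two-sided process, unless $L$ has no jumps. Theorem~\ref{thm} covers every initial value for which its conclusion is true.

\section{Conclusion and outlook}\label{s4}

Under a finite fourth moment and the condition $\beta_1/\alpha_1>a^dm$, stationarity of the FICOGARCH$(1,d,1)$ volatility follows from the mean and variance of the fractional subordinator. The proofs of Section~\ref{s2} use only that $k$ is non-negative, integrable and zero on $(-\infty,0)$. They therefore apply to any other such kernel, with $f_{a,d}$ defined by \eqref{eq:key} and $a^d$ replaced by $\int k$. Higher order models, whose state equation is matrix-valued, are not treated here.

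\appendix
\section{Appendix}

\subsection*{Proofs of Section \ref{s2}}

\begin{proof}[Proof of Proposition \ref{prop:slln}]
The function $t\mapsto f_{a,d}(t,u)$ is continuous, vanishes at $0$, and has derivative $k(t-u)$ for $t\ne u$. Hence
\begin{equation}\label{eq:key}
f_{a,d}(t,u)=\int_0^tk(s-u)\,\dd s .
\end{equation}
It follows that $f_{a,d}(t,\cdot)$ has the sign of $t$, that $|f_{a,d}|\le a^d$, and, by Tonelli's theorem, that $\int_\R f_{a,d}(t,u)\,\dd u=a^dt$. So $\int_\R f^2_{a,d}(t,u)\,\dd u\le a^{2d}|t|$, and (A) gives
\begin{equation}\label{eq:mom}
\E(S^{a,d}_t)=a^dmt,\qquad \var(S^{a,d}_t)\le v\,a^{2d}|t| .
\end{equation}

(i) Integrating \eqref{eq:key} against $\dd S_u$ gives $S^{a,d}_t=\int_0^tY_s\,\dd s$ for all $t$, again by Tonelli's theorem. By \eqref{eq:mom} this is a.s.\ finite for all integers $t$, and hence for all $t$.

(ii) By \eqref{eq:mom}, for either sign,
\[
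\E\sum_{n\ge1}\bigg(\frac{|S^{a,d}_{\pm n^2}|}{n^2}-a^dm\bigg)^2\le v\,a^{2d}\sum_{n\ge1}\frac1{n^2}<\infty .
\]
The series on the left therefore converges a.s., and its terms tend to zero. For $n^2\le\pm t\le(n+1)^2$, monotonicity gives
\[
\frac{|S^{a,d}_{\pm n^2}|}{(n+1)^2}\le\frac{S^{a,d}_t}{t}\le\frac{|S^{a,d}_{\pm(n+1)^2}|}{n^2},
\]
and both bounds tend to $a^dm$ a.s.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
By Proposition~\ref{prop:slln}, $X$ is a.s.\ continuous and $X_s/s\to\beta_1-\alpha_1a^dm>0$ as $s\to-\infty$. So $e^{X_s}$ decays exponentially at $-\infty$, and $V$ is finite and continuous. With $\sigma_0^2=V_0$, formula \eqref{eq:model} reads $\sigma_t^2=V_t$.

Let $\theta_tL=(L_{t+u}-L_t)_{u\in\R}$. By Proposition~\ref{prop:slln}(i) and \eqref{eq:Y},
\[
V_t=\alpha_0\beta_1\int_0^\infty\exp\Big(-\beta_1r+\alpha_1\int_0^rY_{t-q}\,\dd q\Big)\dd r,\qquad
Y_{t-q}=\sum_{u\le0}k(-q-u)(\Delta L_{t+u})^2\quad(q\ge0).
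\]
Thus $V_t=\Phi(\theta_tL)$ for a single measurable functional $\Phi$, which depends only on the path on $(-\infty,0]$. In particular, $V_0$ is independent of $(L_t)_{t\ge0}$. Since $\theta_t\theta_h=\theta_{t+h}$ and $\theta_hL\eqd L$, we also obtain
\begin{equation}\label{eq:joint}
(\sigma^2_{h+t},\,L_{h+t}-L_h)_{t\ge0}\eqd(\sigma_t^2,\,L_t)_{t\ge0},\qquad h\ge0 .
\end{equation}
So $\sigma^2$ is strictly stationary.

Finally, $\sigma$ is continuous and adapted to the usual augmentation of the filtration generated by $(L_u)_{u\le t}$, $t\ge0$. In this filtration $(L_t)_{t\ge0}$ is a L\'evy process, hence a semimartingale. By (B), $G_{h+t}-G_h$ is the limit in probability of
\[
\sum_{j=0}^{n-1}\sigma_{h+jt/n}\big(L_{h+(j+1)t/n}-L_{h+jt/n}\big).
\]
By \eqref{eq:joint}, the joint law of these sums for finitely many values of $t$ does not depend on $h$. The same then holds for their limits, so $G$ has stationary increments.
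\end{proof}

\subsection*{Proof of Section \ref{s3}}

\begin{proof}[Proof of Proposition \ref{prop:init}]
(i) Write $X^+=(X_t)_{t\ge0}$. By Proposition~\ref{prop:slln}(ii),
\[
\sigma_t^2-V_t=e^{-X_t}(\sigma_0^2-V_0)\to0\quad\text{a.s. as }t\to\infty .
\]
If both processes are stationary, then shifting time to infinity shows that they have the same finite-dimensional distributions, and so the same law on $C[0,\infty)$. Taking the logarithmic derivative of $\sigma_t^2e^{X_t}$ in \eqref{eq:model} gives
\begin{equation}\label{eq:inv}
X_t=\alpha_0\beta_1\int_0^t\sigma_s^{-2}\,\dd s-\log(\sigma_t^2/\sigma_0^2),\qquad t\ge0,
\end{equation}
and the same holds with $V$ in place of $\sigma^2$. Therefore $(\sigma_0^2,X^+)\eqd(V_0,X^+)$. It now suffices to show that $V_0=\Psi(X^+)$ a.s.\ for a measurable $\Psi$, because then also $\sigma_0^2=\Psi(X^+)$ a.s.

By (A), $Y_0<\infty$ a.s. For $t\ge0$ write
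\[
Y_t=\int_{(0,t]}k(t-u)\,\dd S_u+R_t,\qquad R_t=\int_{(-\infty,0]}k(t-u)\,\dd S_u\le Y_0 .
\]
By dominated convergence, $Y$ is c\`adl\`ag on $[0,\infty)$ with jumps $\Delta Y_t=k(0)\Delta S_t$. It is therefore the right derivative of $(\beta_1t-X_t)/\alpha_1$. Since $S$ is the sum of its jumps, $X^+$ determines in turn $(Y_t)_{t\ge0}$, $(S_t)_{t\ge0}$ and $(R_t)_{t\ge0}$. The gamma integral gives
\[
R_t=\frac{|d|}{\Gamma(1-d)}\int_0^\infty e^{-tx}\,x^{-d}e^{-ax}\Lambda(x)\,\dd x,\qquad
\Lambda(x)=\int_{(-\infty,0]}e^{ux}\,\dd S_u .
\]
Here $\Lambda$ is finite and continuous on $(0,\infty)$, because $Y_0<\infty$.

A measure $\mu$ on $[0,\infty)$ whose Laplace transform $\widehat\mu$ is finite on $(0,\infty)$ satisfies
\[
\mu([0,y])=\lim_{\lambda\to\infty}\sum_{0\le n\le\lambda y}\frac{(-\lambda)^n}{n!}\,\widehat\mu^{(n)}(\lambda)
\]
at its continuity points $y$; see \citet[Section~XIII.4]{Feller}. Applying this formula twice recovers first $\Lambda$ from $R$, and then the measure $\dd S$ on $(-\infty,0]$ from $\Lambda$. Each of the above steps is a measurable operation, and $V_0$ is a measurable function of $\dd S$ on $(-\infty,0]$. This gives $\Psi$.

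(ii) Suppose that $\sigma^2$ is stationary. By (i), $\sigma_0^2=V_0$ is both a function of $(L_t)_{t\in\R}$ and independent of it, so it is a.s.\ constant. By stationarity and continuity, $\sigma^2$ is then constant in time, and \eqref{eq:inv} shows that $X^+$ is linear. Hence $Y$, and with it $S$, has no jumps on $(0,\infty)$. This forces $\nu_L=0$.
\end{proof}

\end{document}
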